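\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\mt{\mathbf}
\def\Remp{R_{\mathrm{emp}}}
\def\brho{\boldsymbol{\rho}}
\def\half{\tfrac{1}{2}}
\def\eps{\epsilon}
\DeclareMathOperator{\tr}{tr}

\title{The Optimal Rate for the MIMO Individual Channel\\ with Gaussian Input and a Finite Key}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study fixed rate communication, without feedback, over a real channel with $t$ inputs and $r$ outputs that obeys no model. The input must be exactly Gaussian for each message, and the error probability $\eps$ is guaranteed separately for each pair of input and output sequences. Lomnitz and Feder achieved the Gaussian empirical mutual information in this setting with unlimited common randomness. We obtain their result with a smaller redundancy, using a finite shared key and a randomized encoder. For a key of $K>0$ nats per channel use we achieve the rate function $-\frac12\sum_i\log(1-(1-e^{-2K/t})\hat\rho_i^2)$, where $\hat\rho_i$ are the empirical canonical correlations, less an explicit term of order $n^{-1/2}$. For fixed $t,r$ and $\eps<1/(2t)$, both terms are optimal near every fixed nonzero vector of canonical correlations smaller than one. Under the same assumptions, coming within $O(\log n/n)$ of a fixed positive value of the empirical mutual information takes a key of $(t/2+o(1))\,n\log n$ nats.
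\end{abstract}

\section{Introduction}
In an \textit{individual channel} the output may be related to the input in any way, and a rate is promised in terms of the two sequences that actually occur. The model is due to Lomnitz and Feder \cite{LF}, who built on Shayevitz and Feder \cite{SF} and on Eswaran et al.\ \cite{ESSG}.

We treat the multiple-input multiple-output (MIMO) case, at a fixed rate and without feedback. Over $n$ channel uses the input is a real $n\times t$ matrix $\mt X$ and the output is a real $n\times r$ matrix $\mt Y$. Whichever message is sent, $\mt X$ must have the distribution $Q=\mathcal N^n(0,\Lambda_x)$, with $\Lambda_x$ positive definite. The two terminals share a random variable, which we call the \textit{key}. The error probability is taken over the key, given $\mt X$ and $\mt Y$.

The rate function of \cite{LFmimo} is defined from the empirical correlation matrices by
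\begin{equation}\label{eq:Remp}
\Remp(\mt X,\mt Y)=\frac12\log\frac{|\hat{\mt R}_{XX}|\,|\hat{\mt R}_{YY}|}{|\hat{\mt R}_{(XY)(XY)}|}
=-\frac12\sum_{i=1}^t\log(1-\hat\rho_i^2),
\end{equation}
where $\hat\rho_i$ are the empirical canonical correlations. Theorem 1 of \cite{LFmimo} states that for $\gamma<1-\frac{t+r-1}{n}$ the error probability is at most $\eps$ whenever
\begin{equation}\label{eq:old}
R\le\gamma\Remp(\mt X,\mt Y)+\frac{\log\eps}{n}-t\lceil r/2\rceil\frac{\log n}{n}-\frac{\log C_L}{n},
\end{equation}
with an explicit $C_L$. The key is an entire Gaussian codebook, that is, exponentially many real numbers. The general framework \cite{LFgen} characterizes achievable rate functions by their tails and adds rate adaptive MIMO schemes. It also allows unlimited common randomness, and explicitly leaves its reduction aside. The recent universal MIMO decoder of Elkayam and Feder \cite{EF} is analyzed for random codebooks over Gaussian channels. For discrete arbitrarily varying channels, keys of $O(\log n)$ bits are known to suffice \cite{Ahl}, \cite{Lan}, \cite{SG}, but there the distribution of the input block is not prescribed.

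Our main result determines how the rate depends on the length of the key. With a key of $nK$ nats, the rate function
\begin{equation}\label{eq:new}
-\frac12\sum_{i=1}^t\log\Big(1-\big(1-e^{-2K/t}\big)\hat\rho_i^2\Big)
\end{equation}
is achievable up to an explicit dispersion term and a remainder $O(\log n/n)$ (Theorem \ref{th:ach}). Here $t,r,\eps$ are fixed and $K$ is bounded away from zero. If $\eps<1/(2t)$, then no system does better, beyond the remainder, even if it is only required to work near one fixed nonzero vector of canonical correlations smaller than one (Theorem \ref{th:opt}).

We also strengthen \eqref{eq:old} itself (Theorem \ref{th:finite}). The key becomes finite, $\gamma$ reaches $1-\frac{t+r-1}{n}$, and for $tr\ge2$ the coefficient $t\lceil r/2\rceil$ drops to its optimal value $tr/2-1$. At a fixed rate and error probability the key has $\frac t2n\log n+O(n)$ nats. For $\eps<1/(2t)$ its leading term is necessary, even for the weaker guarantee \eqref{eq:old} (Corollary \ref{cor}).

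Several ingredients come from elsewhere. Spending key to make a code imitate a given distribution is the idea of soft covering, as used in \cite{Cuff}, \cite{Bloch}. The terms of \eqref{eq:new} have the form of the Gaussian information bottleneck \cite{CGTW}. Making an approximate distribution exact by adding a residual component is a device from work on exact common information, see \cite{YT}. The converse rests on the rearrangement inequality of Baernstein and Taylor \cite{BT}, which Wu, Barnes and \"Ozg\"ur \cite{WBO} applied to the relay channel.

Section \ref{sec:origin} motivates \eqref{eq:new}. Section \ref{sec:main} states the results and derives achievability from four lemmas, which are proved in Section \ref{sec:lemmas}. Section \ref{sec:converse} proves optimality, and Section \ref{sec:comments} contains comments and open questions.

Logarithms are natural. For matrices, $|\cdot|$ is the determinant, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\mt F,\mt B\rangle=\tr\mt F^T\mt B$. We write $\mt P_X$ for the projector on the column space of $\mt X$, and $\bar{\mt X}$ for an orthonormal basis of that space. With $\Phi$ the standard normal distribution function, we put
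\[
\nu=n-t-r+1,\qquad \lambda_n=\frac{\log n}{n},\qquad z_\eps=\Phi^{-1}(1-\eps).
\]
``With high probability'' (w.h.p.) means outside an event of probability $O(1/n)$.

\section{Origin of the rate function}\label{sec:origin}
Fix the message. A key of $nK$ nats selects one of $e^{nK}$ codewords, and finitely many points do not have a Gaussian distribution. The encoder must therefore fill the gaps between them with noise of its own, which the decoder does not know. For $\Lambda_x=\mt I$, write one input symbol as $\mt x=\sqrt{1-\delta}\,\mt u+\sqrt\delta\,\mt z$, with a code symbol $\mt u$ and private noise $\mt z$, both standard Gaussian. Filling the gaps calls for $K\ge I(\mt u;\mt x)=\frac t2\log\frac1\delta$, so the smallest noise level is
\[
\delta_K=e^{-2K/t}.
\]
If $\mt x$ and $\mt y$ are jointly Gaussian, this noise multiplies their squared canonical correlations by $1-\delta_K$, and $I(\mt u;\mt y)$ takes the form \eqref{eq:new}. This argument is only a motivation, and the proofs do not use it.

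Inputs of rank less than $t$ have probability zero and are never sent. For $\mt X$ of rank $t$ and any $\mt Y$, let $\hat\rho_1\ge\dots\ge\hat\rho_t\ge0$ be the square roots of the eigenvalues of $\bar{\mt X}^T\mt P_Y\bar{\mt X}$. At most $r$ of them are nonzero. The second equality in \eqref{eq:Remp} is the Schur complement formula, and its right side agrees with the convention of \cite{LFmimo} for $\mt Y$ of deficient rank. For $0<\delta\le1$ define
\begin{align*}
\phi(\rho,\delta)&=-\half\log\big(1-(1-\delta)\rho^2\big), & I(\brho,\delta)&=\sum_i\phi(\rho_i,\delta),\\
\psi(\rho,\delta)&=\frac{\rho\sqrt{(1-\rho^2)\,\delta(1-\delta)}}{1-(1-\delta)\rho^2}, & V(\brho,\delta)&=\sum_i\psi(\rho_i,\delta)^2 .
\end{align*}
Thus \eqref{eq:new} is $I(\hat\brho,\delta_K)$, and $V$ will play the part of the dispersion \cite{PPV}. We use three properties.
\begin{enumerate}
\item \textbf{Bounds:} $0\le I(\hat\brho,\delta_K)\le\min(\Remp,K)$, and $I(\hat\brho,\delta_K)\to\Remp$ as $K\to\infty$. Also $V\le t/4$. These follow from $1-(1-\delta)\rho^2=(1-\rho^2)+\delta\rho^2$.
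\item \textbf{Invariance:} $\Remp$, $I$ and $V$ depend only on the two column spaces. We therefore allow a subspace as an argument of $\Remp$. Enlarging the column space of $\mt Y$ cannot decrease $\Remp$.
\item \textbf{Rank one is the worst case:} Subject to $\Remp\ge T>0$, and for $\delta<1$, the unique minimizer of $I(\hat\brho,\delta)$ is $\brho_T=(\sqrt{1-e^{-2T}},0,\dots,0)$.

\textit{Proof:} Put $T_i=-\half\log(1-\hat\rho_i^2)$. Then $\Remp=\sum T_i$ and $I=\sum\theta(T_i)$, where $\theta(x)=-\half\log(\delta+(1-\delta)e^{-2x})$. This function is strictly increasing and strictly concave, and $\theta(0)=0$.
\end{enumerate}

\section{The main results}\label{sec:main}
A \textit{system} with $M=e^{nR}$ messages and $N$ keys consists of a key distribution $P(s)$, probability densities $f_{m,s}$ with respect to $Q$, and a decoder $\hat m(\mt Y,s)$, which may be randomized. Given the message $m$ and the key $s$, the encoder draws $\mt X$ from $f_{m,s}\,dQ$. The requirement that $\mt X\sim Q$ for every message reads
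\begin{equation}\label{eq:prior}
\sum_sP(s)f_{m,s}(\mt X)=1\quad\text{for all }m,\mt X .
\end{equation}
By Bayes' rule, the error probability given the two sequences is
\[
P_e^{(m)}(\mt X,\mt Y)=\sum_sP(s)f_{m,s}(\mt X)\Pr\{\hat m(\mt Y,s)\ne m\}.
\]
The system is \textit{$\eps$-reliable} on a set $\mathcal G$ of pairs if $P_e^{(m)}\le\eps$ on $\mathcal G$ for every $m$. Let $R_n^*(\mathcal G,\eps,K)$ be the largest rate of such a system with $N\le e^{nK}$. Let $\mathcal R(T)$ be the set of pairs with $\Remp\ge T$.

For $tr\ge2$ put $b=\max(t,r)/2$ and
\[
d=\frac{tr}2-1,\qquad c_{t,r}=\frac1{\Gamma(b)}\prod_{j=1}^{\min(t,r)-1}\frac{\Gamma(j/2)}{\Gamma(b+j/2)} .
\]
For $t=r=1$ put $d=0$ and $c_{t,r}=1$.

\begin{theorem}[Finite key, every block length]\label{th:finite}
Let $n\ge t+r$, $0<\eps<1$ and $T,\Delta>0$. Suppose that $M=e^{nR}$ is an integer and
\begin{equation}\label{eq:finite}
R\le\frac\nu n(T-\Delta)+\frac{\log\eps}n-d\,\frac{\log(n/2)}n-\frac{\log(2c_{t,r})}n .
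\end{equation}
Then there is a system of rate $R$ that is $\eps$-reliable on $\mathcal R(T)$ and has
\[
N\le c_0\,n(t+r)\,\eps^{-2}\log(2tM)\,w\log w,\qquad w=2n^{t/2}\Big(1+\frac{3te^{2T}}{2\Delta}\Big)^{t(n-t)/2},
\]
where $c_0$ is an absolute constant. In particular, for fixed $t,r,T,\eps$, the choice $\Delta=1/n$ gives $\log N\le\frac t2n\log n+O(n)$.
\end{theorem}

\begin{theorem}[Achievability at a given key rate]\label{th:ach}
Fix $t,r$, $0<\eps<1/2$ and $K_0>0$. There are $C$ and $n_0$ with the following property. For every $n\ge n_0$, $K\ge K_0$ and integer $M=e^{nR}$, some system of rate $R$ with at most $e^{nK}$ keys is $\eps$-reliable on the set of all pairs satisfying
\begin{equation}\label{eq:ach}
R\le\frac\nu nI(\hat\brho,\delta_K)-z_\eps\sqrt{\frac{V(\hat\brho,\delta_K)}n}-C\lambda_n .
\end{equation}
\end{theorem}

To state optimality, fix $\brho=(\rho_1,\dots,\rho_k,0,\dots,0)$ with $1>\rho_1\ge\dots\ge\rho_k>0$ and $1\le k\le\min(t,r)$. Let $\mathcal G_n(\brho)$ be the set of pairs whose correlations are close to $\brho$ and at least as strong, in the sense that
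\[
\|\hat\brho-\brho\|\le n^{-1/3}\qquad\text{and}\qquad\sum_{j\le i}\hat\rho_j\ge\sum_{j\le i}\rho_j\quad(1\le i\le t).
\]

\begin{theorem}[Optimality]\label{th:opt}
Fix $t,r$, $0<\eps<1/(2t)$, $K_0>0$ and $\brho$ as above. Uniformly in $K\ge K_0$,
\begin{equation}\label{eq:opt}
R_n^*(\mathcal G_n(\brho),\eps,K)=I(\brho,\delta_K)-z_\eps\sqrt{\frac{V(\brho,\delta_K)}n}+O(\lambda_n).
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Fix $t,r$, $T>0$ and $0<\eps<1/(2t)$, and put $\kappa=e^{2T}-1$.

(a) For fixed $K>0$,
\[
R_n^*(\mathcal R(T),\eps,K)=T-\frac12\log(1+\kappa\delta_K)-\frac{z_\eps}{\sqrt n}\,\frac{\sqrt{\kappa\delta_K(1-\delta_K)}}{1+\kappa\delta_K}+O(\lambda_n).
\]

(b) Let $\Delta_n\to0$ with $\Delta_n\ge tr\lambda_n$. Among systems of rate at least $T-\Delta_n$ that are $\eps$-reliable on $\mathcal R(T)$, the least value of $\log N$ is $\frac t2n\log(1/\Delta_n)+O(n)$.
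\end{corollary}

Our codewords are $t$-dimensional subspaces of $\mathbb R^n$. For $0<\delta<1$, call a subspace $U$ \textit{$\delta$-close} to $\mt X$ if
\[
\mt\Sigma:=\bar{\mt X}^T(\mt I-\mt P_U)\bar{\mt X}\preceq\delta\mt I .
\]
The eigenvalues of $\mt\Sigma$ are the squared sines of the principal angles between the two spaces. Achievability follows from four lemmas, whose proofs are deferred to the next section.

\begin{lemma}\label{lem:tail}
Let $n\ge t+r$ and let $U$ be uniformly distributed. For every $\mt Y$ and $T\ge0$,
\[
\Pr\{\Remp(U,\mt Y)\ge T\}\le c_{t,r}(n/2)^de^{-\nu T}.
\]
For fixed $t,r$ with $tr\ge2$, fixed $T>0$ and $\mt Y$ of rank $r$, the bound is tight up to a constant factor.
\end{lemma}

\begin{lemma}\label{lem:cell}
Let $n>t$ and $w=2n^{t/2}\delta^{-t(n-t)/2}$. A uniform $U$ is $\delta$-close to a given $\mt X$ with probability $v\ge1/w$. Conditionally on this event, $\mt\Sigma\succeq\delta(1-O(\lambda_n))\mt I$ w.h.p., with constants depending only on $t$.
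\end{lemma}

Let $U$ be uniform among the subspaces $\delta$-close to $\mt X$. Let $e(\mt X,\mt Y)$ be the probability that at least one of $M-1$ further independent uniform subspaces $U'$ satisfies $\Remp(U',\mt Y)\ge\Remp(U,\mt Y)$. Lemma \ref{lem:tail} and the union bound give
\begin{equation}\label{eq:union}
e(\mt X,\mt Y)\le E\min\big\{1,\;Mc_{t,r}(n/2)^de^{-\nu\Remp(U,\mt Y)}\big\}.
\end{equation}

\begin{lemma}\label{lem:key}
For $0<\eta<1$ there is a system with $M$ messages and $N\le c_1n(t+r)\eta^{-2}\log(2tM)\,w\log w$ keys such that $P_e^{(m)}(\mt X,\mt Y)\le e(\mt X,\mt Y)+\eta$ for all $m,\mt X,\mt Y$. Here $w$ is as in Lemma \ref{lem:cell} and $c_1$ is an absolute constant.
\end{lemma}

Put $\tau=\delta/(1-\delta)$. A subspace $\delta$-close to $\mt X$ is the column space of $\bar{\mt X}+\mt B$ for a unique $\mt B$ with $\bar{\mt X}^T\mt B=0$. The singular values of $\mt B$ are the tangents of the principal angles, so $\mt B^T\mt B\preceq\tau\mt I$. For the random $U$ in \eqref{eq:union}, the law of $\mt B$ is invariant under orthogonal transformations of $\mt X^\perp$.

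\begin{lemma}\label{lem:pert}
Put $a_i=1-\hat\rho_i^2$. There is a matrix $\mt F$, depending only on $\bar{\mt X},\mt Y,\delta$, with columns in $\mt X^\perp$ and rank at most $r$, such that for every $U$ that is $\delta$-close to $\mt X$,
\begin{equation}\label{eq:pert}
\Remp(U,\mt Y)\ge\half\log|\mt I+\mt B^T\mt B|-\half\sum_i\log(a_i+\tau)-\langle\mt F,\mt B\rangle .
\end{equation}
Moreover,
\begin{equation}\label{eq:ident}
\tau\|\mt F\|_F^2=\sum_i\frac{\tau a_i(1-a_i)}{(a_i+\tau)^2}=V(\hat\brho,\delta),\qquad
\frac12\sum_i\log\frac{1+\tau}{a_i+\tau}=I(\hat\brho,\delta).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:finite}]
Choose $\delta$ so that $\tau=2\Delta e^{-2T}/(3t)$. We first bound $Ee^{\nu\langle\mt F,\mt B\rangle}$. Replace $\mt B$ by $\mt O\mt B$, where $\mt O$ is an independent uniform orthogonal transformation of $\mt X^\perp$, and condition on $\mt B$. With the singular value decomposition $\mt B\mt F^T=\sum_{j\le r}s_j\mt p_j\mt q_j^T$,
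\[
\langle\mt F,\mt O\mt B\rangle=\sum_{j\le r}s_j\,\mt q_j^T\mt O\mt p_j,\qquad
\sum_js_j^2\le\tau\|\mt F\|_F^2\le\sum_i\frac\tau{a_i+\tau}.
\]
Given its predecessors, $\mt O\mt p_j$ is a uniform unit vector in a space of dimension $n-t-j+1\ge\nu$. A coordinate $\xi$ of a uniform unit vector in dimension $D$ satisfies $Ee^{x\xi}\le e^{x^2/(2D)}$. Conditioning successively gives $Ee^{\nu\langle\mt F,\mt B\rangle}\le\exp\big(\frac\nu2\sum_i\frac{\tau}{a_i+\tau}\big)$. Drop the first term of \eqref{eq:pert}, which is nonnegative, and use $e^x\le1+2x$ on $[0,1]$. This yields
\[
Ee^{-\nu\Remp(U,\mt Y)}\le\prod_i(a_i+3\tau)^{\nu/2}.
\]
On $\mathcal R(T)$ we have $\prod a_i\le e^{-2T}$. Increase the $a_i$ within $[0,1]$ until equality holds. Each is then at least $e^{-2T}$, so
\[
\prod_i(a_i+3\tau)\le e^{-2T}\exp(3t\tau e^{2T})=e^{-2(T-\Delta)}.
\]
Now \eqref{eq:union} and \eqref{eq:finite} give $e(\mt X,\mt Y)\le\eps/2$. Apply Lemma \ref{lem:key} with $\eta=\eps/2$, noting that $1/\delta=1+1/\tau$.
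\end{proof}

\begin{proof}[Proof of Theorem \ref{th:ach}]
We may assume $R\le K$, since otherwise no pair satisfies \eqref{eq:ach}. Apply Lemma \ref{lem:key} with $\eta=1/n$ and $\delta=\delta_Kn^{A/n}$, for a constant $A$. For large $n$, $\delta$ is bounded away from $1$, and
\[
\log N\le(n-t)K+2\log(1+K)-\tfrac A4\log n+O(\log n).
\]
The last term does not depend on $A$ or $K$. Since $2\log(1+K)\le K+1$, a large enough $A$ gives $N\le e^{nK}$.

Passing from $\delta_K$ to $\delta$ multiplies each of $\delta$, $1-\delta$ and $(1-\rho^2)+\delta\rho^2$ by $1+O(\lambda_n)$. It therefore changes $I$ and $\sqrt V$ by $O(\lambda_n)$, uniformly in $\hat\brho$ and $K$. From here on $I$ and $V$ are evaluated at $(\hat\brho,\delta)$.

By invariance we can write $\mt B=\mt G(\mt G^T\mt G)^{-1/2}(\mt B^T\mt B)^{1/2}$, where the columns of $\mt G$ are independent standard Gaussian vectors in $\mt X^\perp$. By Lemma \ref{lem:cell} and Gaussian concentration, w.h.p.
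\[
(\mt B^T\mt B)^{1/2}=\sqrt\tau\,(\mt I+O(\lambda_n)),\quad
(\mt G^T\mt G)^{-1/2}=\frac{\mt I+O(\sqrt{\lambda_n})}{\sqrt n},\quad
\|\mt F^T\mt G\|_F=O\big(\|\mt F\|_F\sqrt{\log n}\big).
\]
Write $\langle\mt F,\mt G\rangle=\|\mt F\|_F\,g$ with $g$ standard normal. Since $\tau\|\mt F\|_F^2=V\le t/4$, these estimates give $\langle\mt F,\mt B\rangle=g\sqrt{V/n}+O(\lambda_n)$. Lemma \ref{lem:pert} then shows that w.h.p.
\[
\frac\nu n\Remp(U,\mt Y)\ge\frac\nu nI-g\sqrt{V/n}-O(\lambda_n).
\]
By \eqref{eq:union},
\[
e(\mt X,\mt Y)\le\Pr\Big\{\frac\nu n\Remp(U,\mt Y)<R+(d+1)\lambda_n\Big\}+O(1/n).
\]
Suppose \eqref{eq:ach} holds with $C$ large. Apart from probability $O(1/n)$, the last event forces $(g-z_\eps)\sqrt{V/n}>\lambda_n$, and hence $g>z_\eps+2\log n/\sqrt{tn}$. This has probability at most $\eps-n^{-1/2}$ for large $n$. So $P_e^{(m)}\le\eps-n^{-1/2}+O(1/n)\le\eps$.
\end{proof}

\section{Proofs of Lemmas 1--4}\label{sec:lemmas}

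\begin{proof}[Proof of Lemma \ref{lem:tail}]
By Property 2 we may assume that $\mt Y$ has rank $r$. Put $a=\nu/2$. Then $e^{-2\Remp}$ is Wilks' statistic, a product of independent $\mathrm{Beta}(a+j/2,r/2)$ variables for $0\le j<t$, and its law is symmetric in $t$ and $r$ \cite[Ch.~10]{Muir}. This representation is also used in \cite{LFmimo} and \cite{YDKP}. For $t=r=1$, rescaling the variable of integration gives $\Pr\{\mathrm{Beta}(a,\half)\le x\}\le x^a$, which is the claim.

Otherwise assume $r\ge t$, so that $b=r/2\ge1$. The density of $2\Remp$ is $L_ne^{-ax}h(x)$ on $x>0$, where
\[
L_n=\prod_{j=0}^{t-1}\frac{\Gamma(a+j/2+b)}{\Gamma(a+j/2)},\qquad h=h_0*\dots*h_{t-1},\qquad h_j(x)=\frac{e^{-jx/2}(1-e^{-x})^{b-1}}{\Gamma(b)}.
\]
The function $h$ does not depend on $n$. Now $h_0$ is nondecreasing with limit $1/\Gamma(b)$, and $\int h_j=\Gamma(j/2)/\Gamma(b+j/2)$ for $j\ge1$. Hence $h$ is positive and nondecreasing with limit $c_{t,r}$. It follows that
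\[
h(2T)\,\frac{L_n}a\,e^{-\nu T}\le\Pr\{\Remp\ge T\}\le c_{t,r}\,\frac{L_n}a\,e^{-\nu T}.
\]
For $b\ge1$ we have $\Gamma(x+b)/\Gamma(x)\le x(x+b)^{b-1}$, and $x+b\le n/2$ in every factor of $L_n$. So $L_n/a\le(n/2)^d$. For fixed $t,r$ the two sides are asymptotically equal.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cell}]
Taking orthogonal complements preserves the nonzero principal angles and replaces $t$ by $n-t$. So it suffices to treat $n\ge2t$. Then $\mt\Sigma$ has the matrix beta density, proportional to $|\mt\Sigma|^{(n-2t-1)/2}|\mt I-\mt\Sigma|^{-1/2}$ on $0\prec\mt\Sigma\prec\mt I$ \cite[Sec.~3.3]{Muir}. For a subset $\mathcal E$ of this domain, rescaling gives
\begin{equation}\label{eq:scale}
\Pr\{\mt\Sigma/\delta\in\mathcal E\}=\delta^{t(n-t)/2}\,E\left[1_{\mathcal E}(\mt\Sigma)\,\frac{|\mt I-\mt\Sigma|^{1/2}}{|\mt I-\delta\mt\Sigma|^{1/2}}\right].
\end{equation}
The fraction lies between $|\mt I-\mt\Sigma|^{1/2}$ and $1$.

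Represent $U$ by $\bar{\mt U}=\mt G(\mt G^T\mt G)^{-1/2}$, with $\mt G$ an $n\times t$ standard Gaussian matrix. Then $|\mt I-\mt\Sigma|=\det(\bar{\mt X}^T\bar{\mt U})^2$, and $\bar{\mt U}$ is independent of $\mt G^T\mt G$. Writing $\chi_j$ for the length of a standard Gaussian vector in $\mathbb R^j$, and using Hadamard's inequality,
\[
E|\mt I-\mt\Sigma|^{1/2}=\frac{E\sqrt{\det(\bar{\mt X}^T\mt G)^2}}{E|\mt G^T\mt G|^{1/2}}\ge n^{-t/2}\prod_{j=1}^tE\chi_j\ge\half n^{-t/2}.
\]
This proves $v\ge1/w$.

By \eqref{eq:scale}, the conditional probability of $\mt\Sigma/\delta\in\mathcal E$ is therefore at most $2n^{t/2}\Pr\{\mt\Sigma\in\mathcal E\}$. Take $\mathcal E=\{\mt S:\tr(\mt I-\mt S)>t^2(t+2)\lambda_n\}$. The quantity $\tr(\mt I-\mt\Sigma)$ is the sum of the $t^2$ squared entries of $\bar{\mt X}^T\bar{\mt U}$. Each of them exceeds $(t+2)\lambda_n$ with probability at most $2n^{-t/2-1}$. The second claim follows.
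\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
We select $N$ codebooks that represent the random ensemble for all $m,\mt X,\mt Y$ at once, and then correct the input distribution. Two published results are needed.

(i) \cite{GJ} Suppose a family of sets has $D$ real parameters, and membership is a fixed Boolean combination of $\ell$ polynomial inequalities of degree at most $q$. Then its VC dimension is at most $2D\log_2(8eq\ell)$.

(ii) \cite{LLS} Suppose a family of events has VC dimension at most $D'$, and each event has probability at most $v$. Let $0<\alpha,\beta<1$, and take at least $c\,\alpha^{-2}v^{-1}(D'\log(2/v)+\log(1/\beta))$ independent samples, where $c$ is an absolute constant. With probability at least $1-\beta$, every empirical frequency is within $\alpha v$ of the corresponding probability.

A sample here is a codebook $(U_1,\dots,U_M)$ of independent uniform subspaces. Consider the events
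\begin{align*}
H_{m,\mt X}&=\{U_m\text{ is $\delta$-close to }\mt X\},\\
H_{m,\mt X,\mt Y}&=H_{m,\mt X}\cap\{\Remp(U_{m'},\mt Y)\ge\Remp(U_m,\mt Y)\text{ for some }m'\ne m\}.
\end{align*}
Their probabilities are $v$ and $v\,e(\mt X,\mt Y)$.

Use as parameters the $n(t+r)$ entries of $\bar{\mt X}$ and $\bar{\mt Y}$, padding $\bar{\mt Y}$ with zero columns if necessary. Closeness says that the $t$ elementary symmetric functions of the eigenvalues of $\bar{\mt X}^T\bar{\mt U}_m\bar{\mt U}_m^T\bar{\mt X}-(1-\delta)\mt I$ are nonnegative. Each comparison of rates is a comparison of two determinants of the form $|\mt I-\bar{\mt U}^T\bar{\mt Y}\bar{\mt Y}^T\bar{\mt U}|$. Altogether there are fewer than $M+t$ inequalities, of degree at most $4t$. By (i), for each $m$ both families have VC dimension $O(n(t+r)\log(2tM))$. They are semialgebraic, so no question of measurability arises.

Apply (ii) to these $2M$ families with $\alpha=\eta/3$ and $\beta=1/(4M)$. We obtain $N$ codebooks, with $N$ as stated, for which all the frequencies are accurate to within $\alpha v$. Fix them, and let the key be a uniformly chosen index $s$. The decoder maximizes $\Remp(U_{m,s},\mt Y)$ over $m$ in codebook $s$.

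Let $1_{m,s}(\mt X)$ indicate that $U_{m,s}$ is $\delta$-close to $\mt X$. Its average $\hat v_m(\mt X)$ over $s$ lies in $[(1-\alpha)v,(1+\alpha)v]$. Define the encoder by
\[
f_{m,s}(\mt X)=\frac{1_{m,s}(\mt X)}{(1+\alpha)v}+\left(1-\frac{\hat v_m(\mt X)}{(1+\alpha)v}\right).
\]
The second term lies in $[0,2\alpha]$. Under $Q$ the column space of $\mt X$ is uniform, so $\int1_{m,s}\,dQ=\int\hat v_m\,dQ=v$. Hence $f_{m,s}$ is a probability density. Its average over $s$ is identically $1$, which is \eqref{eq:prior}. Finally,
\[
P_e^{(m)}(\mt X,\mt Y)\le\frac{v\,e(\mt X,\mt Y)+\alpha v}{(1+\alpha)v}+2\alpha\le e(\mt X,\mt Y)+\eta. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:pert}]
Put $\mt\Pi=\mt I-\mt P_Y$, $\mt A=\bar{\mt X}^T\mt\Pi\bar{\mt X}$ and $\mt W=\mt A+\tau\mt I$. The eigenvalues of $\mt A$ are the $a_i$. Since $\mt B^T\mt\Pi\mt B\preceq\tau\mt I$,
\[
e^{-2\Remp(U,\mt Y)}=\frac{|(\bar{\mt X}+\mt B)^T\mt\Pi(\bar{\mt X}+\mt B)|}{|\mt I+\mt B^T\mt B|}
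\le\frac{|\mt W+\bar{\mt X}^T\mt\Pi\mt B+\mt B^T\mt\Pi\bar{\mt X}|}{|\mt I+\mt B^T\mt B|}.
\]
By concavity of the log-determinant, the logarithm of the last numerator is at most $\log|\mt W|+2\langle\mt F,\mt B\rangle$, where $\mt F=(\mt I-\mt P_X)\mt\Pi\bar{\mt X}\mt W^{-1}$. This proves \eqref{eq:pert}. Also $\mt F^T\mt F=\mt W^{-1}\mt A(\mt I-\mt A)\mt W^{-1}$, and $\mt I-\mt A$ has rank at most $r$. The identities \eqref{eq:ident} follow from $a_i+\tau=(1-(1-\delta)\hat\rho_i^2)/(1-\delta)$.
\end{proof}

\section{Proofs of Theorem 3 and Corollary 1}\label{sec:converse}
Constants in this section may depend on $t,r,\eps,K_0$ and $\brho$. In the proof of Theorem \ref{th:opt} they do not depend on $K$ or on the system.

\begin{proof}[Proof of Theorem \ref{th:opt}]
We begin with achievability. As a function of $\rho\ge0$, $\phi(\rho,\delta_K)$ is increasing and has second derivative at least $1-\delta_{K_0}$. Its derivatives at $\rho_1,\dots,\rho_t$ form a nonnegative nonincreasing sequence. Summation by parts therefore gives, on $\mathcal G_n(\brho)$,
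\[
I(\hat\brho,\delta_K)\ge I(\brho,\delta_K)+\half(1-\delta_{K_0})\|\hat\brho-\brho\|^2 .
\]
Near $\brho$, the function $I$ is bounded and $\sqrt V$ is Lipschitz, uniformly in $K$. So the increase in $z_\eps\sqrt{V/n}$ exceeds the quadratic gain by at most $O(1/n)$. Theorem \ref{th:ach} now gives the lower bound in \eqref{eq:opt}.

For the converse, take a system of rate $R$ with $N\le e^{nK}$ that is $\eps$-reliable on $\mathcal G_n(\brho)$. The system may divide its key unequally among the antennas. We therefore test it against the $t$ cyclic assignments of the correlations to the antennas.

\textit{Step 1: test channels.} Let $\sigma$ be the uniform distribution on the unit sphere of $\mathbb R^n$. Let $\mt u=(\mt u_1,\dots,\mt u_t)$ be the normalized columns of $\mt X\Lambda_x^{-1/2}$, with indices taken modulo $t$. Under $Q$ they are independent with law $\sigma$. For $\ell=1,\dots,t$, channel $\ell$ draws the output columns $\mt y_1,\dots,\mt y_k$ independently, with $\mt y_j$ uniform on the cap
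\[
\{\mt y:\ \|\mt y\|=1,\ \mt y^T\mt u_{j+\ell}\ge\rho_j+C_1\lambda_n\}.
\]
The remaining output columns are zero. We claim that for a suitable constant $C_1$, the pair $(\mt X,\mt Y)$ lies in $\mathcal G_n(\brho)$ w.h.p.

The density of $\gamma_j=\mt y_j^T\mt u_{j+\ell}$ is proportional to $(1-\gamma^2)^{(n-3)/2}$ on its range, so $\gamma_j=\rho_j+O(\lambda_n)$ w.h.p. Every other inner product among the $t+k$ vectors is between two independent uniform vectors, and is at most $2\sqrt{\lambda_n}$ in absolute value w.h.p. After relabeling the inputs, the nonzero $\hat\rho_j$ are the singular values of
\[
(\mt I+\mt E_1)^{-1/2}(\mt\Gamma+\mt E_2)(\mt I+\mt E_3)^{-1/2}.
\]
Here $\mt\Gamma$ is the $t\times k$ diagonal matrix of the $\gamma_j$, and the $\mt E_i$ have zero diagonals and entries $O(\sqrt{\lambda_n})$. Thus $\|\hat\brho-\brho\|=O(\sqrt{\lambda_n})$.

The first order perturbation $\mt E_2-\half\mt E_1\mt\Gamma-\half\mt\Gamma\mt E_3$ has zero diagonal. So the diagonal entries of the product are $\gamma_j+O(\lambda_n)$, with a constant independent of $C_1$. For large $C_1$ they are at least $\rho_j$. By Ky Fan's inequality, the sum of the $i$ largest singular values is at least the sum of the first $i$ diagonal entries. This proves the claim.

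The test channels see $\mt X$ but not the key. Hence on each of them every message has error probability at most $\eps+O(1/n)$.

\textit{Step 2: rearrangement.} Let $f_{m,s}$ now denote the density of $\mt u$ with respect to $\sigma^t$. By \eqref{eq:prior}, $P(s)f_{m,s}\le1$. Let $D_{m,s}(\mt y_1,\dots,\mt y_k)$ be the probability that the decoder outputs $m$, and put $\mu_{m,s}=\int D_{m,s}\,d\sigma^k$. Then $\sum_m\mu_{m,s}\le1$. Given $m$ and $s$, the probability of correct decoding on channel $\ell$ is
\begin{equation}\label{eq:succ}
\iint f_{m,s}(\mt u)\prod_{j\le k}W_j(\mt y_j^T\mt u_{j+\ell})\,D_{m,s}(\mt y_1,\dots,\mt y_k)\,d\sigma^t\,d\sigma^k ,
\end{equation}
where each $W_j$ is nonnegative, bounded and nondecreasing.

Fix a unit vector $\mt e$ and let $\Omega(c)=\sigma\{\mt y:\mt y^T\mt e\ge c\}$. The rearrangement of a function $f\ge0$ on the sphere is
\[
f^*(\mt y)=\int_0^\infty1\big\{\Omega(\mt y^T\mt e)<\sigma(f>x)\big\}\,dx .
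\]
It has the same distribution as $f$ and is nondecreasing in $\mt y^T\mt e$. The operation preserves order, and preserves measurability in additional parameters. The Baernstein--Taylor inequality \cite{BT} states that for bounded $f,D\ge0$ and bounded nondecreasing $W$,
\[
\iint f(\mt x)W(\mt x^T\mt y)D(\mt y)\,d\sigma\,d\sigma\le\iint f^*(\mt x)W(\mt x^T\mt y)D^*(\mt y)\,d\sigma\,d\sigma .
\]

For $i=1,\dots,t$ in turn, rearrange $f_{m,s}$ in $\mt u_i$ with the other variables fixed. If $i=j+\ell$ for some $j\le k$, rearrange $D_{m,s}$ in $\mt y_j$ at the same time. Such a step does not decrease \eqref{eq:succ}. If there is no such $j$, the step leaves \eqref{eq:succ} unchanged. Call the results $f^*_{m,s}$ and $D^*_{m,s,\ell}$.

The order of the steps is the same for all $\ell$, so $f^*_{m,s}$ does not depend on $\ell$. The mixture
\begin{equation}\label{eq:fstar}
f^*=\frac1M\sum_{m,s}P(s)f^*_{m,s}\quad\text{is a probability density with}\quad f^*\le N\le e^{nK}.
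\end{equation}
Since rearrangement preserves order, $D^*_{m,s,\ell}$ is a nondecreasing function of each $\omega_j=\mt y_j^T\mt e$. Consequently $D^*_{m,s,\ell}\prod_j\Omega(\omega_j)\le\mu_{m,s}$ at every point. Lemma \ref{lem:cell} with $t=1$ gives $\Omega(c)\ge(1-c^2)^{n/2}/(4\sqrt n)$. With $\imath=-\half\sum_j\log(1-\omega_j^2)$, we get
\[
D^*_{m,s,\ell}\le1\big\{n\imath\ge nR-\log n-k\log(4\sqrt n)\big\}+\frac{M\mu_{m,s}}n .
\]
Average over $m$ and $s$ and use Step 1. If $\mt u$ has density $f^*$ and is sent through any of the $t$ channels, then for a constant $C_2$,
\begin{equation}\label{eq:spectrum}
\Pr\{\imath<R-C_2\lambda_n\}\le\eps+O(1/n).
\end{equation}

\textit{Step 3: the key constraint.} Put $\alpha_i=\mt u_i^T\mt e$ and $x_i=\sqrt{1-\alpha_i^2}$. Under $\sigma$ the density of $\alpha_i$ is at most $\sqrt{n/2\pi}\,(1-\alpha^2)^{(n-3)/2}$, so $E_\sigma x_i^{-(n-2)}\le n$. Define
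\[
x=\big(e^{nK}n^{t+1}\big)^{-1/(t(n-2))}.
\]
By \eqref{eq:fstar} and Markov's inequality, with probability at least $1-1/n$ under $f^*$,
\begin{equation}\label{eq:budget}
x_1x_2\cdots x_t\ge x^t .
\end{equation}
Since $y-y^{1+\beta}\le\beta$ for $0\le y\le1$ and $\beta>0$, we have $0\le\sqrt{\delta_K}-x=O(\lambda_n)$ uniformly in $K$.

\textit{Step 4: normal approximation.} Given $\mt u$, channel $\ell$ produces
\[
\omega_j=\alpha_{j+\ell}\gamma_j+x_{j+\ell}\sqrt{1-\gamma_j^2}\;\xi_j ,
\]
where the $\xi_j$ are independent, and each is a coordinate of a uniform unit vector in $\mathbb R^{n-1}$. Writing these vectors as normalized Gaussian vectors gives $\xi_j=g_j/\sqrt n+O(\lambda_n)$ and $g_j=O(\sqrt{\log n})$ w.h.p., with independent standard normal $g_j$. Since $|\alpha_{j+\ell}\rho_j|\le\rho_1<1$, Taylor's formula gives w.h.p., uniformly in $\mt u$,
\[
\imath=I_\ell+g\sqrt{V_\ell/n}+O(\lambda_n),\qquad
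I_\ell=\sum_{j\le k}\phi(\rho_j,x_{j+\ell}^2),\quad V_\ell=\sum_{j\le k}\psi(\rho_j,x_{j+\ell}^2)^2,
\]
where $g$ is standard normal given $\mt u$.

Let $R'=R-C_3\lambda_n$ with $C_3$ large, and let $\pi_\ell(\mt u)=\Pr\{I_\ell+g\sqrt{V_\ell/n}<R'\mid\mt u\}$. By \eqref{eq:spectrum}, $E\pi_\ell\le\eps+O(1/n)$ for every $\ell$, under the same law $f^*$. Hence some $\mt u$ satisfies both \eqref{eq:budget} and $\frac1t\sum_\ell\pi_\ell\le\eps+O(1/n)$. Fix this $\mt u$.

Because $\eps<1/(2t)$, each $\pi_\ell+1/n$ is below $1/2$ for large $n$. Put $\zeta_\ell=\Phi^{-1}(1-\pi_\ell-1/n)$. Then
\begin{equation}\label{eq:each}
R'\le I_\ell-\zeta_\ell\sqrt{V_\ell/n},\qquad 0\le\zeta_\ell\le\sqrt{2\log n},\qquad\frac1t\sum_\ell\zeta_\ell\ge z_\eps-O(1/n).
\end{equation}
The first inequality also holds when $V_\ell=0$. The last uses the convexity of $p\mapsto\Phi^{-1}(1-p)$ on $(0,1/2]$.

\textit{Step 5: unequal division does not help.} Let $\varrho^2=\sum_i(x_i-x)^2$. Fix $j\le k$ and put $\kappa_j=\rho_j^2/(1-\rho_j^2)$, so that $\phi(\rho_j,y^2)=\half\log(1+\kappa_j)-\half\log(1+\kappa_jy^2)$. For $0<y\le1$ let
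\[
\Psi(y)=\log(1+\kappa_jy^2)-\frac{2\kappa_jx^2}{1+\kappa_jx^2}\log y .
\]
Differentiating,
\[
\frac{\Psi'(y)}{y-x}=\frac{2\kappa_j(y+x)}{y(1+\kappa_jy^2)(1+\kappa_jx^2)}\ge\frac{2\kappa_j}{(1+\kappa_j)^2}.
\]
So $\Psi(x_i)\ge\Psi(x)+\kappa_j(1+\kappa_j)^{-2}(x_i-x)^2$. Sum over $i$, use \eqref{eq:budget}, and then sum over $j$. For a constant $c>0$ this gives
\begin{equation}\label{eq:concave}
\frac1t\sum_\ell I_\ell\le I(\brho,x^2)-c\varrho^2 .
\end{equation}
Since $x\le\sqrt{\delta_{K_0}}<1$, we also have $|\psi(\rho_j,y^2)-\psi(\rho_j,x^2)|=O(|y-x|)$ for all $y\in(0,1]$. Hence $\sqrt{V_\ell}\ge\sqrt{V(\brho,x^2)}-O(\varrho)$. Averaging \eqref{eq:each} over $\ell$ and using \eqref{eq:concave},
\[
R'\le I(\brho,x^2)-z_\eps\sqrt{V(\brho,x^2)/n}+O(\varrho\sqrt{\lambda_n})-c\varrho^2+O(1/n).
\]
The two terms in $\varrho$ sum to at most $O(\lambda_n)$, whatever the value of $\varrho$. Replacing $x$ by $\sqrt{\delta_K}$ costs another $O(\lambda_n)$, and \eqref{eq:opt} follows.
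\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The formula in (a) is the right side of \eqref{eq:opt} at $\brho_T$. Since $\mathcal G_n(\brho_T)\subset\mathcal R(T)$, it is an upper bound, uniformly in $K\ge K_0$.

For the lower bound, fix $K$ and use the coordinates $T_i$ of Property 3. The linear part of $I(\hat\brho,\delta_K)-I(\brho_T,\delta_K)$ at $\brho_T$ is
\[
\theta'(T)\Big(\sum_iT_i-T\Big)+\big(\theta'(0)-\theta'(T)\big)\sum_{i\ge2}T_i .
\]
On $\mathcal R(T)$ this is at least a positive constant times $|T_1-T|+\sum_{i\ge2}T_i$. The function $\sqrt V$ is smooth in these coordinates near $\brho_T$, because $V>0$ there. Outside a neighborhood of $\brho_T$, Property 3 and compactness show that $I$ exceeds its minimum by a positive constant. So for large $n$, the minimum of $I-z_\eps\sqrt{V/n}$ over $\mathcal R(T)$ is attained at $\brho_T$. Theorem \ref{th:ach} and $I\le K$ complete (a).

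For (b), apply the upper bound with $K=\max(1,n^{-1}\log N)$. It gives $\half\log(1+\kappa e^{-2K/t})\le\Delta_n+O(\lambda_n)=O(\Delta_n)$. Thus $K\ge\frac t2\log(1/\Delta_n)-O(1)$, which exceeds $1$ for large $n$. Conversely, $M=\lceil e^{n(T-\Delta_n)}\rceil$ and $\Delta=\Delta_n/4$ satisfy \eqref{eq:finite} for large $n$, since $d<\frac34tr$. Theorem \ref{th:finite} then gives a key of the stated length.
\end{proof}

\section{Comments and extensions}\label{sec:comments}
\textbf{The coefficient of $\log n$:} For $tr\ge2$ and fixed $T>0$ and $\eps$, the rate \eqref{eq:finite} with $\Delta=1/n$ is optimal up to $O(1/n)$, even with unlimited common randomness. This follows from Lemma \ref{lem:tail} and the counting argument of \cite[Theorem 1]{LFgen}, which we recall. Regard the codewords $\mt X_m$ as functions of all the randomness in the system, and let $J(\mt Y)=\{m:\Remp(\mt X_m,\mt Y)\ge T\}$. At most one element of $J(\mt Y)$ is decoded, so reliability on $\mathcal R(T)$ implies
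\begin{equation}\label{eq:count}
E\big(\#J(\mt Y)-1\big)^+\le\eps\,E\,\#J(\mt Y).
\end{equation}
For $\mt Y$ of rank $r$ we have $E\,\#J=Mp$, where $p$ is the probability in Lemma \ref{lem:tail}. Hence $(1-\eps)Mp\le1$, and $R\le T-d\lambda_n+O(1/n)$.

\textbf{The term $\log\eps$:} The necessary condition just used has no such term. With two or more outputs the term is nevertheless unavoidable. Let $r\ge2$, $\eps\le1/2$ and $M\ge4$. Consider outputs whose only nonzero column is a standard Gaussian vector $\mt y$. Each index lies in $J(\mt y)$ with the same probability $p_1$, and $p_1\ge\half n^{-1/2}e^{-nT}$ by Lemma \ref{lem:cell} applied to one input column. Let $q$ be the probability that $J(\mt y)\ne\emptyset$, given the codewords. By \eqref{eq:count}, $Eq\ge Mp_1/2\ge2p_1$.

For a standard Gaussian $\mt Y$, the set $J(\mt Y)$ contains $J(\mt y_1)\cup J(\mt y_2)$. Given the codewords, it therefore has at least two elements with probability at least $q(q-p_1)$. Jensen's inequality and \eqref{eq:count} give $\eps Mp\ge M^2p_1^2/8$. For fixed $t,r,T$ we conclude that $R\le T+n^{-1}\log\eps+O(\lambda_n)$, uniformly in $\eps$. So for $r\ge2$ the rate of Theorem \ref{th:finite} is optimal up to $O(\lambda_n)$ even for exponentially small error probabilities.

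\textbf{A weaker constraint on the input:} Suppose that $\mt X\sim Q$ is required only for a uniformly chosen message. The converse then applies to the average error probability, with $NM$ in place of $N$ in \eqref{eq:fstar}. The upper bound in \eqref{eq:opt} holds with $K+R$ in place of $K$, and Corollary \ref{cor}(b) is unchanged.

\textbf{Open questions:} We have not determined the coefficient of $\lambda_n$ at a finite key rate, or the optimal rate for $\eps\ge1/(2t)$. The codebooks of Lemma \ref{lem:key} are fixed and may be public, but they are exponentially large and we give no efficient decoder. It would also be of interest to find the key length needed for rate adaptation with feedback.

\end{document}
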